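# Posteriors from Bernoulli tests are one test away from exact confidence distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the posteriors used to learn a probability function from Bernoulli tests give correct error bars at a finite sample size. We prove that they do after a correction by a single test. The main theorem covers independent, non-identically distributed observations in monotone one-parameter models, with no sufficient statistic and no symmetry. It states that an exactly uniform random variable lies between the smallest and the largest leave-one-out posterior probability of falling below the true parameter. For Bernoulli tests, we characterize the priors whose credible bounds are confidence bounds for every design. We then prove finite-sample coverage for kernel Beta posteriors, for the exact posterior under contextual features and, conditionally on the target value, for a class of logistic Gaussian processes.

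## 1. Introduction

Estimating a probability function from binary outcomes is a basic task in clinical trials, recommendation and classification. Posterior distributions are popular for this task because they return an error bar along with the estimate. A clinician who reads that a success rate exceeds 0.6 with probability 95% wants such statements to be wrong at most 5% of the time, for the patient at hand and the number of tests actually performed.

Rolland et al. (2019) introduced the Smooth Beta Process (SBP), a version of the Continuous Correlated Beta Process (CCBP) of Goetschalckx et al. (2011), and proved its convergence rate. They also derived the exact posterior for tests distorted by contextual features. A rate shows that the posterior eventually lies near the truth. It does not show that its quantiles can be trusted, and general Bayesian theory answers that question only asymptotically.

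There is a classical exception. For identical tests and a uniform prior, deleting one success turns the lower credible bound into the exact confidence bound of Clopper and Pearson (1934). This is usually derived from an identity between binomial sums and Beta integrals. We show that it is an instance of a general law.

### 1.1. Basic model and the challenge

Let $\pi:\mathcal X\to[0,1]$ be unknown, with $\mathcal X\subset\mathbb R^d$. In the *static* setting we observe independent tests $s_i\sim\mathrm{Bernoulli}(\pi(x_i))$, $i=1,\dots,t$. Given a query point $x$ and a kernel $K$ with values in $[0,1]$, put

$$w_i=K(x,x_i),\qquad W=\sum_i w_i,\qquad S=\sum_i w_is_i,\qquad F=W-S. \tag{1}$$

We assume $W>0$. With a uniform prior, CCBP and SBP report $\mathrm{Beta}(1+S,1+F)$.

**Dynamic setting.** Here $\Pr(s_i=1)=A_i\pi(x_i)+B_i$, with known contexts satisfying $B_i,\,A_i+B_i\in[0,1]$. We assume $A_i>0$, since tests with $A_i=0$ can be discarded and the two outcomes can be exchanged when $A_i<0$. Contexts that are random and independent across tests can be replaced by their means. Throughout, the design is fixed before the outcomes are drawn.

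Let $\alpha\in(0,1)$. A data-dependent distribution function $\Pi(\cdot\mid s)$ for a scalar $\theta$ is *valid at level $\alpha$* if

$$\Pr_\theta\big(\Pi(\theta\mid s)\le\alpha\big)\le\alpha\qquad\text{for every }\theta .$$

Its $\alpha$-quantile then exceeds $\theta$ with probability at most $\alpha$. Upper bounds are treated symmetrically.

The binomial identity applies in neither setting. With unequal contexts there is in general no scalar sufficient statistic. With a kernel the counts are fractional, the update is not Bayesian, and the values $\pi(x_i)$ are $t$ separate unknowns.

### 1.2. Our contributions

1. We prove an exact, finite-sample calibration theorem for leave-one-out posteriors in monotone one-parameter models, discrete or continuous (Theorem 1).
2. For Bernoulli tests, we give a necessary and sufficient condition for a prior to be valid at every sample size (Theorem 2).
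3. We prove that the kernel Beta update gives confidence bounds for every kernel, design and function $\pi$ (Theorem 3). We also give a conditional guarantee for Logistic Gaussian Processes (LGP, Theorem 4).
4. We calibrate the exact contextual posterior (Theorem 5) and obtain intervals for a Lipschitz $\pi(x)$ in time $\mathcal O(t)$ (Corollary 1).

**Roadmap.** Section 3 presents the general theory. Sections 4 and 5 treat the static and dynamic settings, and Section 6 gives an example. All proofs are in Appendix A.

## 2. Related Work

**Calibration of posteriors.** Credible bounds are exactly calibrated in location and scale models (Pitman, 1939). In regular one-parameter models, Jeffreys' prior gives higher-order asymptotic calibration (Welch and Peers, 1963). Duanmu et al. (2020) prove the existence of matching priors on compact spaces, for modified credible regions and a given experiment and level. Walley (2002) studies frequentist guarantees for sets of priors.

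**Fiducial inference.** The fiducial distribution of Fisher (1930) is exact when it is built from one continuous scalar statistic (see Taraldsen and Lindqvist, 2017). Lindley (1958) examined the procedure that takes the fiducial distribution of one observation as a prior for the others, and showed that it is in general inconsistent. Dempster (1966) and Hannig (2009) developed related constructions for whole samples. Our leave-one-out posteriors are the objects Lindley considered. To our knowledge, the finite-sample calibration of their envelope is new.

**Beta posteriors and bounded observations.** Hoeffding (1956) compared unweighted sums of unequal Bernoulli variables with the binomial law. Agnew (1974) and Mattner and Tasto (2014) deduced confidence bounds for the average success probability. For general bounded summands, Bentkus (2004) proved a binomial comparison with a factor $e$. Vlassis and Thomas (2026) proved Gaffke's conjecture, which calibrates a Dirichlet posterior for a common mean; see also Ming et al. (2026). Their proof, like ours, works with increasing sets of outcomes. For kernel Beta posteriors, Zhao et al. (2025) examine coverage empirically.

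Our main tool is the derivative formula for increasing events of Margulis (1974) and Russo (1981). We observe that each term of this formula, as a function of the parameter, is an unnormalized leave-one-out posterior.

## 3. Inference for monotone models

### 3.1. Leaving out one observation: a Bayesian approach

Let $Y_1,\dots,Y_t$ be independent, with laws depending on a parameter in an open interval $\Theta$. The range $\mathcal Y_i$ of $Y_i$ is either an open interval or a set of at least two consecutive integers. Write $f_i(y;u)$ for its density at parameter $u$. Integrals over integers are sums.

A *cut* of $\mathcal Y_i$ is any of its points in the continuous case, and a half-integer between two of its points in the discrete case. A cut $c$ is *adjacent* to $y$ if $c=y$ in the continuous case, or $c=y\pm\frac12$ in the discrete case.

**Assumption 1.** For each $i$:

- (a) $f_i$ is positive, measurable and continuously differentiable in $u$, and $\int|\partial_uf_i(y;u)|\,dy$ is locally bounded in $u$.
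- (b) For every cut $c$, the function $g_i(c;u)=\int_{y>c}\partial_uf_i(y;u)\,dy$ is a positive probability density on $\Theta$. Thus $\Pr_u(Y_i>c)$ rises from 0 to 1.
- (c) For $y<y'$ and $c<c'$, the ratios $f_i(y';u)/f_i(y;u)$ and $g_i(c';u)/g_i(c;u)$ are nondecreasing in $u$.

The following observations satisfy the assumption and can be mixed freely. The maps $q_i$ and $m_i$ are arbitrary $C^1$ functions with positive derivative.

- $Y_i\sim\mathrm{Bernoulli}(q_i(\theta))$, with $q_i$ onto $(0,1)$. There is one cut, and $g_i=q_i'$.
- $Y_i\sim\mathrm{Poisson}(m_i(\theta))$, with $m_i$ onto $(0,\infty)$. Here $g_i(k+\frac12;u)=m_i'(u)f_i(k;u)$.
- $Y_i=m_i(\theta)+\varepsilon_i$, with $m_i$ onto $\mathbb R$ and noise of known positive, $C^1$, log-concave density. Here $g_i=m_i'f_i$.

We let observation $j$ supply the prior, and update it with all the others:

$$H_{j,c}(\theta\mid y)=\frac{\int_{u\le\theta}g_j(c;u)\prod_{i\ne j}f_i(y_i;u)\,du}{\int_\Theta g_j(c;u)\prod_{i\ne j}f_i(y_i;u)\,du}. \tag{2}$$

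Let $\overline H(\theta\mid y)$ and $\underline H(\theta\mid y)$ be the maximum and minimum of (2) over all $j$ and all cuts $c$ adjacent to $y_j$. There are two exceptions. We set $\overline H=1$ if every $y_i$ is the least element of its range, and $\underline H=0$ if every $y_i$ is the greatest.

**Theorem 1.** *Under Assumption 1, for every $t\ge1$, every $\theta\in\Theta$ and all $0\le a\le b\le1$,*

$$\Pr_\theta\big(a\le\underline H(\theta\mid Y)\ \text{ and }\ \overline H(\theta\mid Y)\le b\big)\le b-a. \tag{3}$$

*Consequently, on an extended probability space there is a random variable $V$, exactly uniform on $[0,1]$, such that*

$$\underline H(\theta\mid Y)\le V\le\overline H(\theta\mid Y)\qquad\text{almost surely.}$$

*In particular, $\overline H$ gives valid lower bounds and $\underline H$ gives valid upper bounds at every level.*

**Remark 1.** For identical tests with $k$ successes, $\overline H$ and $\underline H$ are the Clopper–Pearson distributions, and $\overline H-\underline H$ equals the probability of $k$ successes. Equality then occurs in (3), so the bracket cannot be narrowed. In a location model all the $H_{j,c}$ coincide, and we recover Pitman's exact calibration for log-concave noise.

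**Remark 2.** The theorem also controls uncorrected posteriors. If $\Pi(\theta\mid Y)$ is within $\epsilon$ of both envelopes with probability at least $1-\eta$, then

$$\big|\Pr_\theta(\Pi(\theta\mid Y)\le\alpha)-\alpha\big|\le\epsilon+\eta\qquad\text{for all }\alpha.$$

For continuous data, the generalized fiducial distribution of Hannig (2009) is a mixture of the laws (2). It therefore lies in the same bracket as $V$.

### 3.2. Prior injection: which priors are valid?

Let $\mathcal Q$ be a family of $C^2$ response curves from $\Theta$ onto $(0,1)$ with positive derivatives. A design is a finite sequence $q_1,\dots,q_t\in\mathcal Q$, with $s_i\sim\mathrm{Bernoulli}(q_i(\theta))$.

Let $\varpi$ be a positive $C^1$ prior density, possibly improper. We assume that for each $q\in\mathcal Q$ there is an integer $k$ with $\int\varpi\, q^k(1-q)^k<\infty$. If $M_-$ and $M_+$ are the integrals of prior times likelihood below and above $\theta$, put $\Pi(\theta\mid s)=M_-/(M_-+M_+)$. We read this as 1 if $M_-=\infty$, and as 0 if $M_-<M_+=\infty$.

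**Theorem 2.** *The following are equivalent.*

1. *There is one level $\alpha$ at which $\Pi$ is valid for every design that repeats a single curve of $\mathcal Q$.*
2. *The function $\varpi q/q'$ is nonincreasing for every $q\in\mathcal Q$.*
3. *$\Pi$ is valid at every level and for every design from $\mathcal Q$.*

**Remark 3.** Mixing different kinds of tests therefore never destroys validity. For $q(\theta)=\theta$, the condition says that $\theta\varpi(\theta)$ is nonincreasing. For logistic tests $q(\theta)=1/(1+e^{b-\theta})$ with difficulties $b\ge b_0$, a valid choice is the flat prior updated by one fictitious failure at difficulty $b_0$.

## 4. Inference for the static setting

### 4.1. Experience sharing through a kernel

Without assumptions on $\pi$, the counts (1) estimate the kernel average

$$p=\frac1W\sum_iw_ip_i,\qquad p_i=\Pr(s_i=1).$$

Algorithm 1 removes one pseudo-count from the CCBP posterior on each side.

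> **Algorithm 1: Calibrated Beta process**
>
> **Input:** tests $(x_i,s_i)$, query point $x$, kernel $K$, level $\alpha\le1/4$.
> **Output:** bounds $\underline p$ and $\overline p$.
>
> 1. Compute $W,S,F$ as in (1).
> 2. If $S\ge2$, let $\underline p$ be the $\alpha$-quantile of $\mathrm{Beta}(S,1+F)$. Otherwise let $\underline p=\alpha S/W$.
> 3. If $F\ge2$, let $\overline p$ be the $(1-\alpha)$-quantile of $\mathrm{Beta}(1+S,F)$. Otherwise let $\overline p=1-\alpha F/W$.

Write $I_p(a,b)$ for the distribution function of $\mathrm{Beta}(a,b)$ at $p$.

**Theorem 3.** *Let the tests be independent, with arbitrary $p_i\in[0,1]$ and weights $w_i\in[0,1]$. For every real $z$ with $Wp+1\le z\le W$,*

$$\Pr(S\ge z)\le I_p(z,W-z+1). \tag{4}$$

*The output of Algorithm 1 satisfies $\Pr(\underline p>p)\le\alpha$ and $\Pr(\overline p<p)\le\alpha$. It requires $\mathcal O(t)$ operations and two Beta quantiles.*

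**Remark 4.** Equality holds in (4) for unit weights, equal $p_i$ and integer $z$. The restriction $K\le1$ is needed: one test of weight $w>1$ has $\Pr(S\ge w)=p>p^w=I_p(w,1)$ for $0<p<1$. A correction at small counts is already necessary for unit weights, where Algorithm 1 reduces to the optimal bounds of Mattner and Tasto (2014).

### 4.2. Experience sharing through a Gaussian process

Let $\pi=\varphi(Z)$, where $\varphi(v)=1/(1+e^{-v})$ and $Z$ is a Gaussian process. Let $H_j(\cdot\mid s)$ be the distribution function with density proportional to

$$u\mapsto\mathbb E\Big[\pi(x_j)(1-\pi(x_j))\prod_{i\ne j}\pi(x_i)^{s_i}(1-\pi(x_i))^{1-s_i}\ \Big|\ Z(x)=u\Big].$$

This is the LGP posterior of $Z(x)$ with two changes: the marginal prior of $Z(x)$ is made flat, and one test with the opposite outcome is added at $x_j$. Put $\overline H=\max_jH_j$, with $\overline H=1$ if all tests fail.

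**Theorem 4.** *Suppose that $(Z(x),Z(x_1),\dots,Z(x_t))$ is nondegenerate, that its precision matrix has nonpositive off-diagonal entries, and that $\mathrm{Cov}(Z(x),Z(x_i))>0$ for all $i$. Then, for every $\theta\in\mathbb R$ and every $\alpha$,*

$$\Pr\big(\overline H(\theta\mid s)\le\alpha\ \big|\ Z(x)=\theta\big)\le\alpha .$$

**Remark 5.** The hypothesis holds for the exponential kernel at distinct points of the line. The guarantee holds for each value of $\pi(x)$, however unlikely under the prior. Unlike our other guarantees, it averages over the rest of the function.

## 5. Inference for the dynamic setting

### 5.1. Uncorrelated case: the exact posterior

Put $a_i=-B_i/A_i\le0$ and $b_i=(1-B_i)/A_i\ge1$. If all tests are performed at $x$, the posterior of $\pi(x)$ under a uniform prior has density proportional to

$$R_s(u)=\prod_{i:s_i=1}(u-a_i)\prod_{i:s_i=0}(b_i-u),\qquad 0<u<1.$$

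This is the mixture of Beta densities of Rolland et al. (2019). Its lower credible bounds are always positive, so their coverage is zero when $\pi(x)$ is small enough. To repair this, we delete the most informative success and extend the domain to the point at which that success becomes impossible.

> **Algorithm 2: Calibrated contextual posterior**
>
> **Input:** tests $(s_i,A_i,B_i)$, level $\alpha$.
> **Output:** bounds $\underline\theta$ and $\overline\theta$.
>
> 1. Set $a(s)=\max\{a_i:s_i=1\}$ and $b(s)=\min\{b_i:s_i=0\}$.
> 2. Let $\underline\theta$ be the $\alpha$-quantile of the density proportional to $R_s(u)/(u-a(s))$ on $(a(s),1)$. If there is no success, let $\underline\theta=0$.
> 3. Let $\overline\theta$ be the $(1-\alpha)$-quantile of the density proportional to $R_s(u)/(b(s)-u)$ on $(0,b(s))$. If there is no failure, let $\overline\theta=1$.

**Theorem 5.** *For all contexts, test points, functions $\pi$ and levels $\alpha$,*

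$$\Pr\Big(\underline\theta>\max_i\pi(x_i)\Big)\le\alpha,\qquad \Pr\Big(\overline\theta<\min_i\pi(x_i)\Big)\le\alpha .$$

*In particular, if all tests are performed at $x$, both are confidence bounds for $\pi(x)$.*

**Remark 6.** Under the certainty invariance assumption $A_i+B_i=1$ of Rolland et al., all $b_i$ equal 1. The upper bound is then a quantile of their own posterior, computed after deleting any one failure.

### 5.2. Leveraging smoothness of $\pi$

Suppose that $\pi$ is $L$-Lipschitz with known $L$. By Theorem 5, we may run Algorithm 2 on the tests within distance $\Delta$ of $x$ and widen its output by $L\Delta$ on each side. For a real-valued kernel, we can instead average the contexts, as the contextual version of SBP does. Put

$$\bar A=\frac1W\sum_iw_iA_i,\qquad \bar B=\frac1W\sum_iw_iB_i,\qquad \beta=\frac{L}{W\bar A}\sum_iw_iA_i\|x_i-x\|.$$

**Corollary 1.** *Let $\underline p,\overline p$ be the output of Algorithm 1. For every $L$-Lipschitz $\pi$, the interval*

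$$\left[\frac{\underline p-\bar B}{\bar A}-\beta,\ \ \frac{\overline p-\bar B}{\bar A}+\beta\right]$$

*contains $\pi(x)$ with probability at least $1-2\alpha$. Its length is at most*

$$2\beta+\frac1{\bar A}\left(\sqrt{\frac{2\log(1/\alpha)}W}+\frac4W\right).$$

**Remark 7.** Take uniform test points in $[0,1]^d$, contexts $A_i$ bounded away from 0, fixed $L>0$ and $\alpha$, and the box kernel of radius $(L^2t)^{-1/(d+2)}$. With probability tending to one, the length is $\mathcal O(L^{d/(d+2)}t^{-1/(d+2)})$. This is the square root of the mean squared error rate of SBP, so exact coverage costs nothing in the rate.

## 6. A worked example

We illustrate Theorem 1 with a polynomial context. Two tests succeed with probabilities $\theta$ and $\theta^2$, and the truth is $\theta=1/2$.

Leaving out the first test gives the distribution function $\theta^3$ if $s_2=1$, and $(3\theta-\theta^3)/2$ if $s_2=0$. Leaving out the second gives $\theta^3$ if $s_1=1$, and $3\theta^2-2\theta^3$ if $s_1=0$.

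| Outcome | Probability | $[\underline H,\overline H]$ | Draw $V$ uniformly from |
|---|---|---|---|
| $(1,1)$ | $1/8$ | $[0,\ 1/8]$ | $[0,\ 1/8]$ |
| $(0,1)$ | $1/8$ | $[1/8,\ 1/2]$ | $[1/8,\ 1/4]$ |
| $(1,0)$ | $3/8$ | $[1/8,\ 11/16]$ | $[1/4,\ 5/8]$ |
| $(0,0)$ | $3/8$ | $[1/2,\ 1]$ | $[5/8,\ 1]$ |

The intervals in the last column tile $[0,1]$, and their lengths equal the outcome probabilities. So $V$ is uniform, and it always lies in the bracket.

## 7. Conclusions

In monotone one-parameter models, Bayesian and frequentist error bars differ by at most the influence of one observation, at every sample size. This gives exact coverage guarantees for Beta processes after a small change to their updates.

**Discussion and future work.** Our results do not cover tests chosen adaptively from earlier outcomes. They also do not cover Gaussian process kernels that violate the sign condition of Theorem 4, such as the squared exponential. We leave open whether a model with $k$ parameters can be calibrated by leaving out $k$ observations.

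## A. Proofs

Outcomes are ordered coordinatewise. An *up-set* is a set that contains every outcome above any of its elements. We often use the following elementary fact.

**(F)** Multiplying a density on the line by a nonnegative nondecreasing function, and renormalizing, can only lower its distribution function.

### A.1. Proof of calibration in monotone models (Theorem 1)

**Step 1: monotonicity.** Fix $y$ and $u_0$. By Assumption 1(c), the ratio $f_i(y;u)/f_i(y;u_0)$ is at most $1/\Pr_{u_0}(Y_i\ge y)$ for $u\ge u_0$, and at most $1/\Pr_{u_0}(Y_i\le y)$ for $u\le u_0$. So the integrals in (2) are finite and positive.

By (F) and Assumption 1(c), $H_{j,c}(\theta\mid y)$ is nonincreasing in $c$ and in each $y_i$. Hence $\overline H$ and $\underline H$ are nonincreasing in $y$. The event $E$ in (3) therefore contains every outcome lying between two of its elements.

Let $C\subset E$ be compact. Let $U$ be the set of outcomes above some point of $C$, and let $D$ be the set of outcomes in $U$ that are also below some point of $C$. Then $D$ is compact and $C\subset D\subset E$. By inner regularity, it suffices to prove $\Pr_\theta(D)\le b-a$.

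**Step 2: the flow through $D$.** Fix $j$ and the other coordinates $y_{-j}$. If the section of $D$ in coordinate $j$ is nonempty, it is an interval $[l,r]\cap\mathcal Y_j$ that contains its endpoints. Set $c=l$ and $c'=r$ in the continuous case, and $c=l-\frac12$ and $c'=r+\frac12$ in the discrete case. For almost every $u$,

$$\int_{[l,r]}\partial_uf_j(y_j;u)\,dy_j=g_j(c;u)-g_j(c';u),$$

where a term is zero if its argument is not a cut. Define

$$\mathrm{In}(u)=\sum_j\int g_j(c;u)\prod_{i\ne j}f_i(y_i;u)\,dy_{-j},$$

integrating over those $y_{-j}$ whose section is nonempty. Define $\mathrm{Out}(u)$ in the same way with $c'$. By the product rule and Fubini's theorem, which Assumption 1(a) justifies, $u\mapsto\Pr_u(D)$ is locally absolutely continuous with derivative $\mathrm{In}-\mathrm{Out}$.

Let $e_-=1$ if the sample space has a least outcome and that outcome belongs to $D$, and let $e_-=0$ otherwise. Define $e_+$ likewise for the greatest outcome. By Assumption 1(b) and compactness, $\Pr_u(D)$ tends to $e_-$ and $e_+$ at the two ends of $\Theta$.

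The same differentiation applies to $U$. Its sections are upper rays, so it has no outgoing term. Every nonempty section of $D$ has the same lower endpoint as the corresponding section of $U$. Thus $\mathrm{In}(u)\le\frac d{du}\Pr_u(U)$ almost everywhere. Since $D\subset U$, we obtain

$$M:=e_-+\int_\Theta\mathrm{In}\le1,\qquad\text{and also}\qquad M=e_++\int_\Theta\mathrm{Out}.$$

**Step 3: each term is a posterior.** As a function of $u$, the integrand in $\mathrm{In}$ is an unnormalized density of $H_{j,c}$ at the outcome $(l,y_{-j})\in D$. The cut $c$ is adjacent to $l$, so at most a fraction $b$ of its mass lies below $\theta$. Also, $e_-=1$ forces $b=1$. Hence

$$e_-+\int_{u\le\theta}\mathrm{In}\le bM.$$

Similarly, each integrand in $\mathrm{Out}$ has at least a fraction $a$ of its mass below $\theta$, and $e_+=1$ forces $a=0$. Hence $\int_{u\le\theta}\mathrm{Out}\ge aM$. Therefore

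$$\Pr_\theta(D)=e_-+\int_{u\le\theta}(\mathrm{In}-\mathrm{Out})\le(b-a)M\le b-a,$$

which proves (3).

**Step 4: the uniform variable.** Artstein (1983) proved that a nonempty random closed set $X$ can be coupled with a point $V\in X$ of law $\mu$ if and only if $\Pr(X\subset G)\le\mu(G)$ for every closed $G$. Take $X=[\underline H,\overline H]$. If $X$ lies in an open set $O$, it lies in one of the component intervals of $O$. So (3) gives $\Pr(X\subset O)\le\mathrm{Leb}(O)$. Taking the infimum over open $O\supset G$ verifies the condition for the uniform law. ∎

### A.2. Proof of the characterization of priors (Theorem 2)

We first record the Bernoulli form of the preceding argument, which also allows curves that reach 0 or 1. Call $(j,s)$ a *boundary pair* of an up-set $U\subset\{0,1\}^t$ if $s\in U$, $s_j=1$, and changing $s_j$ to 0 leaves $U$.

**Lemma 1.** *Let $q_1,\dots,q_t$ be absolutely continuous and nondecreasing from 0 to 1 on $\Theta$. Let $U$ be a nonempty up-set with $0\notin U$, and put*

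$$\mu_{j,s}(du)=q_j'(u)\prod_{i\ne j}q_i(u)^{s_i}(1-q_i(u))^{1-s_i}\,du .$$

*Then, summing over boundary pairs,*

$$\Pr_\theta(U)=\sum\mu_{j,s}(u\le\theta),\qquad 1=\sum\mu_{j,s}(\Theta). \tag{5}$$

*In particular, $\Pr_\theta(U)\le\alpha$ if each $\mu_{j,s}$ has at most a fraction $\alpha$ of its mass below $\theta$.*

*Proof.* The probability of $U$ is affine in each $q_j$. Its partial derivative is the probability that $j$ is *pivotal*, meaning that membership in $U$ depends on $s_j$ given the other outcomes. The chain rule gives $d\Pr_u(U)=\sum\mu_{j,s}(du)$. Finally, $\Pr_u(U)$ rises from 0 to 1. ∎

Changing $s_i$ from 0 to 1 multiplies the likelihood by the increasing function $q_i/(1-q_i)$. If $\kappa$ is its value at $\theta$, then $M_-$ is multiplied by at most $\kappa$ and $M_+$ by at least $\kappa$. So $\Pi(\theta\mid s)$ is nonincreasing in $s$, including in the improper cases.

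**Statement 2 implies statement 3.** Fix $\theta$. For some $C>0$, we have $\varpi\le Cq_1'/q_1$ above $\theta$ and $\varpi\ge Cq_1'/q_1$ below $\theta$. Thus $M_+$ is always finite, and $M_-=\infty$ when all tests fail. So $U=\{s:\Pi(\theta\mid s)\le\alpha\}$ is an up-set without 0, on which the posterior is proper.

For a boundary pair, $\mu_{j,s}$ is proportional to that posterior multiplied by the nondecreasing function $q_j'/(\varpi q_j)$. Now (F) and Lemma 1 give $\Pr_\theta(U)\le\alpha$.

**Statement 3 implies statement 1** trivially.

**Statement 1 implies statement 2.** Fix $q$ and use $v=q(\theta)$ as the parameter. The prior becomes $r(v)\,dv/v$, where $r=\varpi q/q'$. Suppose that $r$ is not nonincreasing. Then $r'\ge\gamma>0$ on a compact interval $N\subset(0,1)$ with an interior point $v_0$.

Let $k=\lfloor tv_0\rfloor$, let $T\sim\mathrm{Beta}(k,t-k+1)$, and let $v_t$ be the $\alpha$-quantile of $T$. Then $v_t\to v_0$ and $\Pr(\mathrm{Bin}(t,v_t)\ge k)=\alpha$. The posterior after $k$ successes is the law of $T$ reweighted by $r$.

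For each fixed integer $n$, the density of $T$ divided by $v^n(1-v)^n$ is exponentially small in $t$, uniformly outside $N$. The integrability assumption on $\varpi$ therefore makes $\mathbb E[(1+r(T))\mathbf 1_{T\notin N}]$ exponentially small. The density of $T$ is at most $t$, so $|T-v_t|\ge1/(4t)$ with probability at least $1/2$. For some $\gamma'>0$ and all large $t$,

$$\begin{aligned}
\mathbb E\big[r(T)(\mathbf 1_{T\le v_t}-\alpha)\big]
&=\mathbb E\big[(r(T)-r(v_t))(\mathbf 1_{T\le v_t}-\alpha)\big]\\
&\le-\gamma\min(\alpha,1-\alpha)\,\mathbb E\big[|T-v_t|\mathbf 1_{T\in N}\big]+\mathcal O(e^{-\gamma't})<0 .
\end{aligned}$$

So after $k$ successes the posterior distribution function is below $\alpha$ at $v_t$, and by continuity at some $v'>v_t$. By monotonicity, the same holds after more than $k$ successes. Since $\Pr(\mathrm{Bin}(t,v')\ge k)>\alpha$, validity fails at $v'$. ∎

### A.3. Proof of coverage in the static case (Theorem 3)

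We first prove (4). Discard zero weights, and put $m=Wp$ and $\delta=z-m\ge1$. The case $m=0$ is trivial, so assume $0<m<W$.

**Step 1: a least favourable configuration.** Following Hoeffding (1956), maximize $\Pr(S\ge z)$ over success probabilities $q\in[0,1]^t$ with $\sum w_iq_i=m$. Fix a maximizer $q$ and call the maximum $P$. We may assume $P>0$.

The set $J=\{j:0<q_j<1\}$ is nonempty, since otherwise $S=m<z$. Tests outside $J$ are deterministic. If all tests in $J$ fail then $S<z$, and if all succeed then $S\ge z$.

For $i,j\in J$, we may perturb $(q_i,q_j)$ by $\pm(\epsilon/w_i,-\epsilon/w_j)$ for small $\epsilon$. Hence there is a constant $\Lambda$ such that

$$\Pr(j\text{ is pivotal for }\{S\ge z\})=\Lambda w_j\qquad(j\in J). \tag{6}$$

The event is not deterministic, so $\Lambda>0$.

**Step 2: a one-parameter model through the maximizer.** Let $\psi(u)=\log\mathbb Ee^{u(S-m)}$, and let $\Pr_u$ have density $e^{u(S-m)-\psi(u)}$ with respect to $\Pr$. Under $\Pr_u$ the tests are independent, with success probabilities

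$$q_j(u)=\frac{q_je^{w_ju}}{1-q_j+q_je^{w_ju}} .$$

The function $h(u)=\Pr_u(S\ge z)$ rises from 0 to 1, and $h(0)=P$. As in Lemma 1,

$$h'(u)=\sum_{j\in J}w_j(1-q_j(u))\Pr_u(j\text{ is pivotal},\ s_j=1).$$

On the events in this sum, $S-m\ge\delta$. Put $\rho(u)=\sum_{j\in J}w_j^2q_j(1-q_j(u))$. By (6), we have $h'(u)\ge\Lambda e^{u\delta-\psi(u)}\rho(u)$ for $u>0$, and the reverse inequality for $u<0$.

Convexity gives $e^{wu}-1\le w(e^u-1)$ for $w\in[0,1]$ and all real $u$. Hence

$$\psi'(u)=\sum_{j\in J}w_jq_j(1-q_j(u))(e^{w_ju}-1)\le(e^u-1)\rho(u).$$

Write $k(u)=e^{\delta u}/|e^u-1|$. It follows that $h'\ge\Lambda ke^{-\psi}|\psi'|$ on $(0,\infty)$, and $h'\le\Lambda ke^{-\psi}|\psi'|$ on $(-\infty,0)$.

The function $\psi$ is strictly convex, has minimum $\psi(0)=0$, and tends to infinity in both directions. For $y>0$, let $u_-(y)<0<u_+(y)$ be the solutions of $\psi(u)=y$. Integrating the two inequalities gives

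$$\frac P{1-P}\le\frac{N_-}{N_+},\qquad N_\pm=\int_0^\infty k(u_\pm(y))e^{-y}\,dy. \tag{7}$$

**Step 3: the same ratio for the Beta posterior.** Let $\psi_*(u)=W\log(1-p+pe^u)-mu$, and define $u_\pm^*$ and $N_\pm^*$ from $\psi_*$ in the same way. With $v=pe^u/(1-p+pe^u)$, we have $\psi_*'(u)=m(1-v)(e^u-1)$. Therefore

$$k(u)e^{-\psi_*(u)}|\psi_*'(u)|\,du=\frac{m}{p^z(1-p)^{W-z}}\,v^{z-1}(1-v)^{W-z}\,dv .$$

So $N_-^*/N_+^*=I/(1-I)$, where $I=I_p(z,W-z+1)$. It remains to show that $N_-/N_+\le N_-^*/N_+^*$.

**Step 4: comparison at each level $y$.** Two applications of Jensen's inequality give

$$\sum_i\log(1-q_i+q_ie^{w_iu})\le\sum_iw_i\log(1-q_i+q_ie^u)\le W\log(1-p+pe^u).$$

Thus $\psi\le\psi_*$, and

$$u_+\ge u_+^*,\qquad u_-\le u_-^*. \tag{8}$$

Let $\sigma^2=\sum_iw_i^2q_i(1-q_i)$ and $\sigma_*^2=m(1-p)$. Since $w_i\le1$ and $q(1-q)$ is concave, $0<\sigma^2\le\sigma_*^2\le m$.

Put $\tau=1-e^{-u}$ and $\chi(v)=v/(1-v)$. The function $\chi$ is increasing and convex on $(-\infty,1)$, and $1-e^{-w_iu}\ge w_i\tau$. Jensen's inequality with weights $w_iq_i/m$ yields

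$$\psi'(u)=\sum_iw_iq_i\,\chi\big((1-q_i)(1-e^{-w_iu})\big)\ge m\,\chi(\sigma^2\tau/m).$$

For the Beta posterior we have the equality $\psi_*'(u)=m\,\chi(\sigma_*^2\tau/m)$.

Define $\Phi$ and $\Phi_*$ by $\Phi(\sigma\tau)=\psi(u)$ and $\Phi_*(\sigma_*\tau)=\psi_*(u)$. Since $du/d\tau=1/(1-\tau)$, every $r<\sigma$ satisfies

$$\Phi'(r)\ge\frac r{1-(1/\sigma+\sigma/m)r+r^2/m}\ge\frac r{1-(1/\sigma_*+\sigma_*/m)r+r^2/m}=\Phi_*'(r).$$

Both denominators are positive: the first factors as $(1-r/\sigma)(1-\sigma r/m)$, and likewise the second. The middle inequality holds for either sign of $r$. Indeed, $1/\sigma+\sigma/m$ decreases in $\sigma$ on $(0,\sqrt m\,]$, and $r/(1-cr+r^2/m)$ is nondecreasing in $c$ while its denominator is positive.

Both $\Phi$ and $\Phi_*$ vanish at 0. Hence $\Phi\ge\Phi_*$ on $(0,\sigma)$, where both increase, and $\Phi\le\Phi_*$ on $(-\infty,0)$, where both decrease. Therefore

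$$\sigma|\tau(u_+)|\le\sigma_*|\tau(u_+^*)|,\qquad \sigma|\tau(u_-)|\ge\sigma_*|\tau(u_-^*)|. \tag{9}$$

Now $k(u)=e^{(\delta-1)u}/|\tau(u)|$ and $\delta\ge1$. So (8) and (9) give

$$k(u_+)\ge\frac\sigma{\sigma_*}k(u_+^*),\qquad k(u_-)\le\frac\sigma{\sigma_*}k(u_-^*).$$

Integrating against $e^{-y}$ and using (7) proves (4).

**Step 5: coverage.** For $2\le z\le W$, apply (4) to two fair tests of weight 1, together with certain successes of total weight $z-2$ and certain failures of total weight $W-z$. The mean is $z-1$, and we obtain

$$I_{(z-1)/W}(z,W-z+1)\ge1/4. \tag{10}$$

Return to the given tests, and let $G(z)=\Pr(S\ge z)$. Suppose that the observed value $S=z$ leads to $\underline p>p$.

- If $z<2$, then $m<\alpha z$, and Markov's inequality gives $G(z)<\alpha$.
- If $z\ge2$, then $I_p(z,W-z+1)<\alpha\le1/4$. By (10), $m<z-1$. So (4) applies and gives $G(z)<\alpha$.

Hence $\Pr(\underline p>p)\le\Pr(G(S)<\alpha)\le\alpha$. Exchanging successes and failures gives the statement for $\overline p$. ∎

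### A.4. Proof of conditional coverage for LGP (Theorem 4)

Write $Z(x_i)=\lambda_iZ(x)+\xi_i$, where $\lambda_i>0$ and the vector $\xi$ is independent of $Z(x)$. Let $\nu(v\mid u)$ be the density of $(Z(x_1),\dots,Z(x_t))$ given $Z(x)=u$. Then $H_j$ is the $u$-marginal of the density proportional to

$$\nu(v\mid u)\,\varphi'(v_j)\prod_{i\ne j}\varphi(v_i)^{s_i}(1-\varphi(v_i))^{1-s_i}. \tag{11}$$

The total mass of (11) is positive and at most $1/\lambda_j$.

The function (11) is the joint Gaussian density times positive functions of single coordinates. By the sign condition, all mixed second derivatives of its logarithm are nonnegative. Under such a density, any two coordinatewise nondecreasing functions have nonnegative covariance when it exists (the FKG inequality; Karlin and Rinott, 1980).

Changing $s_i$ from 0 to 1, for $i\ne j$, multiplies (11) by $e^{v_i}$. It therefore cannot increase $H_j(\theta\mid s)$. So $U=\{s:\overline H(\theta\mid s)\le\alpha\}$ is an up-set without 0, and we may assume that it is nonempty.

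Apply (5) conditionally on $\xi$, with $q_i(u)=\varphi(\lambda_iu+\xi_i)$, and average over $\xi$. For a boundary pair, the measure $\mathbb E\mu_{j,s}$ has normalized distribution function $H_j(\cdot\mid s)$, which is at most $\alpha$ at $\theta$. Hence

$$\Pr(U\mid Z(x)=\theta)\le\alpha\sum\mathbb E\mu_{j,s}(\mathbb R)=\alpha. \qquad ∎$$

### A.5. Proofs of coverage in the dynamic case (Theorem 5 and Corollary 1)

**Proof of Theorem 5.** Put $\theta=\max_i\pi(x_i)$. For $s\ne0$, let

$$\ell_s(u)=\frac{R_s(u)}{u-a(s)}\,\mathbf 1_{a(s)<u<1},$$

and let $\Pi_s$ be the corresponding distribution function. The event $\underline\theta>\theta$ is contained in $U=\{s\ne0:\Pi_s(\theta)\le\alpha\}$.

Let $s'$ be obtained from $s\ne0$ by changing $s_l$ from 0 to 1. On $(a(s),1)$,

$$\frac{\ell_{s'}(u)}{\ell_s(u)}=
\begin{cases}
(u-a_l)/(b_l-u)&\text{if }a_l\le a(s),\\[2pt]
\mathbf 1_{u>a_l}\,(u-a(s))/(b_l-u)&\text{if }a_l>a(s).
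\end{cases}$$

Both expressions are nondecreasing, so $U$ is an up-set by (F). Its probability can only increase when every $\pi(x_i)$ is raised to $\theta$. We may therefore assume $\pi(x_i)=\theta$ for all $i$.

Extend the response curves to $\Theta=\mathbb R$ by

$$q_i(u)=\min\{1,\max\{0,A_iu+B_i\}\}.$$

Let $(j,s)$ be a boundary pair of $U$. The measure $\mu_{j,s}$ has no mass below $a(s)$: there, either $q_j'$ vanishes or the factor of another success does. On $(a(s),1)$, its density divided by $\ell_s$ is a constant multiple of

$$\frac{u-a(s)}{u-a_j}\prod_{i:s_i=0}\min\Big\{\frac1{A_i(b_i-u)},\,1\Big\}.$$

This is nondecreasing, because $a_j\le a(s)$. By (F), at most a fraction $\Pi_s(\theta)\le\alpha$ of the mass on $(a(s),1)$ lies below $\theta$. Any mass on $[1,\infty)$ only lowers that fraction. Lemma 1 gives $\Pr(U)\le\alpha$.

The upper bound follows from the substitution $\pi\mapsto1-\pi$, $s_i\mapsto1-s_i$, $B_i\mapsto1-A_i-B_i$, which exchanges steps 2 and 3 of Algorithm 2. ∎

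**Proof of Corollary 1.** In the dynamic setting, $p=\bar A\bar\pi+\bar B$, where

$$\bar\pi=\frac{\sum_iw_iA_i\pi(x_i)}{\sum_iw_iA_i}.$$

The Lipschitz condition gives $|\bar\pi-\pi(x)|\le\beta$. Coverage follows from Theorem 3 and a union bound.

For the length, we use that $\mathrm{Beta}(a,b)$ is sub-Gaussian about its mean with variance proxy $1/(4(a+b+1))$ (Marchal and Arbel, 2017). The mean of $\mathrm{Beta}(S,1+F)$ is at least $S/W-1/W$. Hence

$$\frac SW-\underline p\le\frac2W+\sqrt{\frac{\log(1/\alpha)}{2W}}$$

when $S\ge2$. The same bound is immediate when $S<2$. By symmetry it also bounds $\overline p-S/W$, and adding the two bounds proves the claim. ∎
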